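# Individual Selection and the Curse of Horizon in Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Summary**

Penalized Q-learning identifies the individuals on whom treatment has no effect, in order to repair inference in short trials. We show that in long trials individual selection can remove the exponential dependence on the number of stages. Suppose that there are $U$ stages and that the optimal treatment effects are linear in $p$ covariates. Suppose also that treatment matters for each patient at no more than $s$ stages, which are unknown and may differ between patients. Ordinary Q-learning can have error exponential in $U$ even when treatment never matters. We select individuals at all stages jointly, by a semidefinite program of polynomial size for fixed $s$. It gives root-$n$ estimates and finite-sample confidence sets for all coefficients, with constants polynomial in $p$, $U$ and the conditioning of the design. It needs no margin condition, minimum signal, finite support or model for the main effects. We also show that the minimax regret is of order $(2^spU/n)^{1/2}$ up to a logarithm when $s\le U/2$, and that statistical query procedures must pay a power of $p$ that grows with $s$.

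## 1. Introduction

A dynamic treatment regime prescribes each treatment in light of everything observed on the patient so far (Murphy, 2003; Robins, 2004). Regimes are usually estimated from sequentially randomized trials by backward regression, as in Q-learning. Most inferential theory concerns two or three stages. Its main obstacle is non-regularity, which arises when treatment has no effect on some patients. Mobile health and critical care involve many more decisions, and there a second obstacle appears: error bounds grow exponentially with the number of stages (Murphy, 2005). This is the curse of horizon.

Song, Wang, Zeng and Kosorok (2011) addressed the first obstacle by *individual selection*. Their penalized Q-learning shrinks each patient's fitted treatment effect, so that patients with no effect are identified. Their theory assumes finitely supported covariates and a fixed number of stages.

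This paper shows that individual selection also addresses the second obstacle. If treatment matters at no more than $s$ stages of any trajectory, a randomized patient receives optimal care with probability at least $2^{-s}$, however long the trial is. Using this fact is difficult. The relevant stages are defined by the unknown optimal Q-functions, and effects near zero cannot be classified reliably. Moreover, an error on one patient perturbs the preceding regression for all the others. Errors can therefore travel through all $U$ stages although no patient has more than $s$ effects. We obtain three results.

First, and mainly, selecting at all stages jointly stops this propagation. For each fixed $s$, a convex program of polynomial size gives uniformly root-$n$ estimates and confidence sets whose constants are polynomial in the horizon. The covariates may be continuous, and the unselected effects need only be small. If the coefficients have bounded norm, a nearly optimal regime is obtained from polynomially many patients with no eigenvalue condition on the design.

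Second, we determine the minimax regret up to a logarithmic factor. The usual factor $2^U$ in the sample size is replaced by $2^s$.

Third, we show that the two results differ for a reason. The convex program needs $(pU)^{O(s)}$ patients, whereas exhaustive search needs about $2^spU$. In the statistical query model, an exponent of $p$ that grows with $s$ is unavoidable.

Section 2 describes the problem and earlier work. Section 3 presents the procedure and its properties. Section 4 gives the statistical and computational limits, and Section 5 is a discussion. All proofs are in the Appendix.

## 2. Statistical Problems with Many Stages

### 2.1 The Multi-stage Model

We observe $n$ independent trajectories $(O_1,A_1,\dots,O_U,A_U,R)$, where $R$ is the total reward. The history at stage $t$ is $H_t=(O_1,A_1,\dots,O_t)$. Given $H_t$, the treatment $A_t$ is uniform on $\{-1,1\}$. No Markov property is assumed. We write $\mathbb P_n$ for the sample average and $\|\cdot\|$ for the Euclidean norm.

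Put $V_{U+1}=R$, $Q_t(H_t,a)=E(V_{t+1}\mid H_t,A_t=a)$ and $V_t=\max_aQ_t(H_t,a)$. The treatment effect is
$$\tau_t=\tfrac12\{Q_t(H_t,1)-Q_t(H_t,-1)\}=E(A_tV_{t+1}\mid H_t).$$
We model it by
$$\tau_t=\psi_{t0}^TS_t, \tag{1}$$
where $S_t\in\mathbb R^p$ is a known function of $H_t$. The main effects are unrestricted. The parameter is $\psi_0=(\psi_{10},\dots,\psi_{U0})\in\mathbb R^D$, with $D=pU$.

Since $V_t=E(V_{t+1}\mid H_t)+|\tau_t|$, we have
$$\tau_t=E\Big\{A_t\Big(R+\sum_{u>t}|\tau_u|\Big)\,\Big|\,H_t\Big\},\qquad t=1,\dots,U. \tag{2}$$
These equations determine $\tau_U,\dots,\tau_1$ in turn. By telescoping, the regret of a possibly randomized regime $\pi$ is
$$EV_1-E_\pi R=E_\pi\sum_t(|\tau_t|-A_t\tau_t). \tag{3}$$
Both identities are forms of those in Murphy (2003) and Robins (2004).

### 2.2 Error Growth in Q-Learning

Hard-max Q-learning fits $Q_t=\beta_t^TS_t+A_t\psi_t^TS_t$ by least squares. The response is $R$ at stage $U$, and the maximum of the next fitted Q-function at earlier stages. The following example adapts the divergence mechanism of Tsitsiklis and Van Roy (1996).

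**Proposition 1.** *Let $A_0$ be a uniform sign observed at baseline, let $S_t=(3+A_{t-1})/4$, and let $R$ be a uniform sign independent of everything else. Then the working model is correct and $\psi_0=0$. If $U\ge2$ and $n\ge200\log(72U)$, the hard-max estimator satisfies*
$$P\Big\{\hat\psi_1\ge\frac{(8/7)^{U-2}}{8\sqrt n}\Big\}\ge\frac1{12}.$$

Thus non-regularity can compound geometrically, even when the problem itself is trivial.

### 2.3 Review of Existing Approaches

Thresholding (Moodie and Richardson, 2010; Chakraborty et al., 2010), penalization (Song et al., 2011), adaptive intervals (Laber et al., 2014) and online estimation (Luedtke and van der Laan, 2016) treat non-regularity with the number of stages held fixed.

In reinforcement learning, correctly specified linear models do not by themselves prevent exponential sample sizes (Wang et al., 2021). Polynomial bounds hold if the model is closed under the Bellman operator and the data cover all policies (Chen and Jiang, 2019). Xie and Jiang (2021) remove closure, at the price of stronger coverage and a search over the model.

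The closest work skips states at which the action hardly matters (Weisz et al., 2023; Tkachuk et al., 2024). It requires the Q-function of *every* policy to be linear, as does the efficient offline algorithm of Zheng (2026). Laidlaw et al. (2024) obtain bounds exponential only in a depth of consecutive lookahead. They assume a gap and regression oracles for further Q-functions. Shen et al. (2021) drop irrelevant states from importance weights, and Kumar et al. (2022) study tabular problems with few critical states.

Here only the optimal effects (1) are modelled. To our knowledge, no earlier efficient method has error polynomial in the horizon under this model and a bound on the number of effects per patient.

## 3. Inference Based on Joint Individual Selection

### 3.1 Estimation Procedure

Fix an integer $1\le s\le U$, a tolerance $\lambda\ge0$ and a level $\alpha\in(0,1)$. A *selection pattern* is a vector $d\in\{-1,0,1\}^U$ with at most $s$ nonzero entries. It records the stages at which a patient's effect is retained, together with the signs of those effects. In view of (2), define for patient $i$ the residual
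$$r_{ti}^d(\psi)=A_{ti}\Big(R_i+\sum_{u>t}d_u\psi_u^TS_{ui}\Big)-\psi_t^TS_{ti}.$$
Let $\mathcal G_t$ be the set of monomials of degree at most $4s$ in the entries of $S_1,\dots,S_t$, and put
$$\zeta=(s+2)\Big[\frac2n\log\frac{2U(D+1)^{4s}}{\alpha}\Big]^{1/2}+U\lambda. \tag{4}$$
Ideally we would find $\psi$, and one pattern for each patient, with two properties.

1. Retained effects have the signs given by the pattern, and all other effects are at most $\lambda$ in absolute value.
2. The residuals satisfy $|\mathbb P_n(g\,r_t)|\le\zeta$ for all $t$ and $g\in\mathcal G_t$.

The second requirement has the form of the Dantzig selector (Candès and Tao, 2007). Its test functions include products of covariates from *earlier* stages.

To see why, take $\lambda=0$ and let $e_t$ be the error in a candidate's effect at stage $t$. Let $m_k$ be the sample mean of $\sum_{t_1<\dots<t_k}e_{t_1}^2\cdots e_{t_k}^2$. Testing against products of earlier errors will give
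$$m_k\le2s(m_{k-1}m_{k+1})^{1/2}+\text{noise}.$$
An error above the noise level therefore forces the existence of patients with two errors, then three, and so on. But $m_{2s+1}=0$, because both the truth and the candidate have at most $s$ effects per patient. The usual induction over $U$ stages is replaced by an induction of length $2s$.

### 3.2 Implementation

The search just described is not convex. We relax it by the moment method of Lasserre (2001) and Parrilo (2003), with one block for each patient and pattern. The analysis follows the principle that a sum-of-squares proof of identifiability also applies to the relaxation (Barak et al., 2014).

Let $L=2s+1$. The unknowns are linear functionals $\mathcal L$ and $\mathcal L_{id}$ on polynomials in $\psi$ of degree at most $2L+2$. One may think of $\mathcal L$ as an expectation over candidates, and of $\mathcal L_{id}$ as the part of it on which patient $i$ has pattern $d$. We require the following for all polynomials $q$ of degree at most $L$.

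* **A1.** $\mathcal L(1)=1$, and $\sum_d\mathcal L_{id}=\mathcal L$ for every $i$.
* **A2.** $\mathcal L_{id}(q^2)\ge0$. If $d_t\ne0$, then $\mathcal L_{id}(q^2d_t\psi_t^TS_{ti})\ge0$. If $d_t=0$, then $\mathcal L_{id}[q^2\{\lambda^2-(\psi_t^TS_{ti})^2\}]\ge0$.
* **A3.** For all $t$ and $g\in\mathcal G_t$, with $g_i$ the value of $g$ for patient $i$,
$$\Big|\frac1n\sum_{i,d}g_i\,\mathcal L_{id}(q^2r_{ti}^d)\Big|\le\zeta\,\mathcal L(q^2).$$

Each inequality says that a matrix depending linearly on the unknowns is positive semidefinite. There are at most $(2U+1)^s$ patterns, so A1–A3 form a semidefinite program of size $n(2pU)^{O(s)}$. We analyse exactly feasible points and do not track rounding error.

Let $\mathcal C$ be the convex set of vectors $\mathcal L(\psi)$ obtained from feasible points. The estimator $\hat\psi$ is any element of $\mathcal C$, or zero if $\mathcal C$ is empty. An interval for a linear contrast is obtained by minimizing and maximizing the contrast over $\mathcal C$.

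### 3.3 Finite-Sample Results

We use two conditions.

* **B1.** Model (1) holds, and $R$ and all entries of $S_t$ lie in $[-1,1]$.
* **B2.** Almost surely, $|\tau_t|>\lambda$ for at most $s$ values of $t$.

The stages in B2 may depend on the patient's covariates, responses and past treatments. With $\lambda=0$, the nonzero effects may be arbitrarily small. Put
$$K=16(4s)^{L^2}(pU)^{2L},$$
and let $\hat\phi$ and $\phi$ be the smallest eigenvalues among the matrices $\mathbb P_nS_tS_t^T$ and $ES_tS_t^T$, respectively. We write $C_s$ for constants that depend only on $s$.

**Theorem 1.** *Under B1 and B2, with probability at least $1-\alpha$,*
$$\psi_0\in\mathcal C\qquad\text{and}\qquad\sup_{\psi\in\mathcal C}\|\psi-\psi_0\|\le K\hat\phi^{-L}\zeta .$$

By Hoeffding's inequality, $\hat\phi\ge\phi/2$ with probability at least $1-\alpha$ once $n\ge8p^2\phi^{-2}\log(2p^2U/\alpha)$. For $\lambda=0$ the bound is then
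$$C_s\,\frac{(pU)^{4s+2}}{\phi^{2s+1}}\Big\{\frac{\log(2pU/\alpha)}{n}\Big\}^{1/2}.$$
Coverage and rate are uniform over regular, non-regular and nearly non-regular laws. For $\lambda>0$ the bound increases linearly in $\lambda$.

Theorem 1 also gives a selection guarantee. Let $\rho=\sqrt p\,K\hat\phi^{-L}\zeta$. On the event of the theorem, the rule $|\hat\psi_t^TS_t|>\rho$ selects no zero effect and selects every effect larger than $2\rho$ in absolute value. This holds at all stages and for future patients too.

When $\lambda=0$, any stage with $\psi_{t0}\neq0$ has $P(\tau_t\ne0)\ge\phi/p$. If every stage matters to someone, it follows that $p/\phi\ge U/s$. It is therefore essential that the bound be polynomial in $p$ and $1/\phi$ as well as in $U$. For choosing treatments, the eigenvalue can be dispensed with altogether.

**Theorem 2.** *Assume B1, B2 with $\lambda=0$, and $\|\psi_0\|\le B$, where $B\ge1$. Add to A2 the constraints $\mathcal L_{id}\{q^2(B^2-\|\psi\|^2)\}\ge0$. For $0<\epsilon<1$, let $\hat\pi$ give treatment $\operatorname{sgn}(\hat\psi_t^TS_t)$ when $|\hat\psi_t^TS_t|>\epsilon/(4s)$, and randomize equally otherwise. If*
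$$n\ge C_s(BpU/\epsilon)^{6L}\log(2/\alpha),$$
*then $\hat\pi$ has regret at most $\epsilon$ with probability at least $1-2\alpha$.*

## 4. Statistical and Computational Limits

In this section $\lambda=0$. Let $\mathcal R_n$ be the minimax expected regret over all trials satisfying B1 and B2, with no restriction on computation.

**Theorem 3.** *There are universal constants $c,C>0$ such that*
$$c\min\Big[1,\Big\{\frac{2^sp(U-s+1)}n\Big\}^{1/2}\Big]\le\mathcal R_n\le C\Big\{\frac{2^spU\log(2n+1)}n\Big\}^{1/2}.$$
*Each entry of $E(S_tS_t^T)\psi_{t0}$ can be estimated with expected absolute error obeying the same upper bound.*

The upper bound uses weighted value search, as in Zhao et al. (2015), with the unselected stages omitted from the weights. Taking $s=U$ in the lower bound shows that a condition such as B2 is needed.

The search is exhaustive, and one may ask whether an efficient method could match it. We study this in the statistical query model of Kearns (1998), which describes methods that use the data through averages. An *$M$-query procedure* chooses adaptively at most $M$ functions $f$ of a trajectory, with $|f|\le1$. For each it receives an arbitrary number within $1/M$ of $Ef$. A sample average has this accuracy at a sample size of order $M^2$.

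**Theorem 4.** *For every integer $a\ge1$ there are $c,C>0$ with the following property. Let $s\ge C$ and $s\le p\le2^{s^a}$. There is a family of trials with a common number of stages $U\le s^C$ and common features of dimension at most $p$, satisfying B1, B2, $\|\psi_0\|\le1$ and $\phi\ge s^{-C}$, such that no $M$-query procedure with*
$$M\le p^{\,c\,s^{1/9}}$$
*estimates $\psi_{10}$ to within $1/s$, with probability at least $2/3$, throughout the family.*

For example, take $p=2^s$. By Theorem 3 and inversion of the sample Gram matrix, polynomially many patients in $p$ suffice for this task. Query procedures need superpolynomial $M$. More generally, no bound $M\le\exp(s^b)(pU/\phi)^b$ with a constant $b$ is attainable.

## 5. Discussion

Patients with no treatment effect make Q-learning non-regular. Our results show that they also make long trials tractable. The quantity that enters the sample size exponentially is the number of decisions that matter to one patient, and for each fixed value of that number a convex program of polynomial size suffices.

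Several limitations remain. The exponents in Theorem 1 are large, so the program establishes what is possible but is not yet a practical method, and its confidence sets are conservative. Upper bounds $s$ and $\lambda$ must be supplied. We have treated two treatments with equal randomization. Theorem 4 concerns query procedures rather than all algorithms, and its exponent $s^{1/9}$ does not match the exponent of order $s$ in Theorem 1.

## Appendix

### A.1 Proof of Proposition 1

Consider the event that, for every $t$, each of the four values of $(A_{t-1},A_t)$ has sample frequency in $[0.2,0.3]$. It has probability at least $1-8Ue^{-n/200}\ge8/9$. Condition on treatments in this event.

The fit at stage $t$ is a regression through the origin in each arm, with slope $c_t(a)$, say. Put $v_t=\max_ac_t(a)$, so that the response at stage $t<U$ is $v_{t+1}S_{t+1}$.

The slope $c_U(1)$ is a weighted sum of independent signs, with variance at least $1/n$ and kurtosis at most 3. By symmetry and the Paley–Zygmund inequality, $v_U\ge1/(2\sqrt n)$ with probability at least $3/32$.

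Within either arm, the fraction $f$ of patients with $S_t=1$ lies in $[0.4,0.6]$. Hence
$$\frac{\sum S_t}{\sum S_t^2}=\frac{2(1+f)}{1+3f}\in\Big[\frac87,\frac{14}{11}\Big].$$
If $v_{t+1}>0$, then $c_t(1)\ge\frac87v_{t+1}$ and $c_t(-1)\le\frac7{11}v_{t+1}$. Thus $v_2\ge(8/7)^{U-2}v_U$ and $\hat\psi_1=\{c_1(1)-c_1(-1)\}/2\ge v_2/4$. Finally, $\frac89\cdot\frac3{32}=\frac1{12}$. ∎

### A.2 The Basic Inequality

Let $d_t^0=\operatorname{sgn}(\tau_t)1\{|\tau_t|>\lambda\}$ be a patient's true pattern, and let $\xi_t=r_t^{d^0}(\psi_0)$. Since $|\tau_t|\le1$, we have $|\xi_t|\le s+2$. By (2), $|E(g\xi_t)|\le U\lambda$ for $g\in\mathcal G_t$. There are at most $U(D+1)^{4s}$ pairs $(t,g)$, so Hoeffding's inequality shows that
$$\mathcal E=\{|\mathbb P_n(g\xi_t)|\le\zeta\text{ for all }t\text{ and }g\in\mathcal G_t\}$$
has probability at least $1-\alpha$. On $\mathcal E$, the functionals $\mathcal L_{id}(f)=f(\psi_0)1\{d=d_i^0\}$ are feasible, and so $\psi_0\in\mathcal C$.

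Regard $\Delta=\psi-\psi_0$ and $e_t=\Delta_t^TS_t$ as polynomials in $\psi$. Let $\nu=\|\Delta\|^2$ in the setting of Theorem 1, and let $\nu$ be the constant $4B^2$ in the setting of Theorem 2.

**Lemma 1.** *On $\mathcal E$, take any feasible point with $\eta=\mathcal L(\nu^L)^{1/(2L)}>0$, and put*
$$y=\min\Big\{1,\ \eta^{-2L}\mathcal L\Big(\nu^{L-1}\sum_t\mathbb P_ne_t^2\Big)\Big\}.$$
*Then $y^L\eta\le K\zeta$.*

*Proof.* Since $\lambda\le\zeta$, we may assume $\lambda\le\eta$. For polynomials $f_{id}$ write $\langle f\rangle=n^{-1}\sum_{i,d}\mathcal L_{id}(f_{id})$. We suppress the indices $i$ and $d$.

*Step 1: inequalities within a block.* Fix $(i,d)$. For quadratics $f$ and $f'$, write $f\preceq f'$ if $\mathcal L_{id}\{\sigma(f'-f)\}\ge0$ for every sum of squares $\sigma$ of degree at most $2L-2$. In a product of at most $L$ quadratics that are sums of squares, we may use $\preceq$ on one factor at a time.

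In both settings $\|\Delta\|^2\preceq\nu$. In the second, this follows from $\|\Delta\|^2\preceq2\|\psi\|^2+2\|\psi_0\|^2$. By B1, therefore, $\sum_te_t^2\preceq p\nu$.

Let $J$ be the union of the supports of $d$ and $d_i^0$, so that $|J|\le2s$. Put $\delta_u=d_u\psi_u^TS_u-d_u^0\tau_u$. We claim that
$$\delta_t=0\ \text{ and }\ e_t^2\preceq4\lambda^2\quad(t\notin J),\qquad\delta_u^2\preceq2e_u^2+2\lambda^2\quad(u\in J). \tag{5}$$
For $t\notin J$, use $e_t^2\preceq2(\psi_t^TS_t)^2+2\tau_t^2$ and A2. For $u\in J$ there are three cases.

* If $d_u$ and $d_u^0$ are both nonzero, then $e_u^2-\delta_u^2=2(|\tau_u|-d_u\tau_u)\,d_u\psi_u^TS_u$. This is a nonnegative multiple of a constraint in A2.
* If $d_u^0=0$, then $\delta_u^2=(e_u+\tau_u)^2$ and $|\tau_u|\le\lambda$.
* If $d_u=0$, then $\delta_u^2=(e_u-\psi_u^TS_u)^2$ and $(\psi_u^TS_u)^2\preceq\lambda^2$.

This proves (5).

Next, $\mathcal L\{\nu^{j-1}(\nu-c)^2\}\ge0$ for all real $c$ and $1\le j<L$. The sequence $\mathcal L(\nu^j)$ is therefore log-convex, and $\mathcal L(\nu^j)\le\eta^{2j}$ for $j\le L$.

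Let $\sigma_k$ be the $k$th elementary symmetric polynomial in $e_1^2,\dots,e_U^2$, with $\sigma_0=1$. Since $(\sum_te_t^2)^k-\sigma_k$ is a sum of squares,
$$0\le\langle\nu^j\sigma_k\rangle\le p^k\eta^{2(j+k)},\qquad j+k\le L. \tag{6}$$
Put $\mu_k=\langle\nu^{L-k}\sigma_k\rangle$. Every set of $L$ stages contains one outside $J$, so (5) and (6) give
$$\mu_L\le4U\lambda^2p^{L-1}\eta^{2L-2}\le4D^{2L}\zeta\eta^{2L-1}. \tag{7}$$

*Step 2: a decomposition.* Fix $1\le k<L$. Let $\omega_t$ be the elementary symmetric polynomial of order $k-1$ in $e_1^2,\dots,e_{t-1}^2$. Then
$$\sum_t\omega_te_t^2=\sigma_k,\qquad\sum_{t<u}\omega_te_t^2e_u^2=\sigma_{k+1}.$$
By the definition of the residual, $e_t=\xi_t-r_t+A_t\sum_{u>t}\delta_u$. Hence $\mu_k=T_0+T_1+T_2$, where
$$T_0=\sum_t\langle\nu^{L-k}\omega_te_t(\xi_t-r_t)\rangle,\qquad T_1+T_2=\Big\langle\sum_{t<u,\ u\in J}\nu^{L-k}\omega_te_tA_t\delta_u\Big\rangle.$$
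Here $T_1$ collects the terms with $t\in J$, and $T_2$ those with $t\notin J$.

*Step 3: the noise term.* Expand the polynomials $\nu^{L-k}\omega_te_t$ in the entries of $\Delta$. Over all $t$, this gives at most $D^{L-k}D^{2k-1}\le D^{2L}$ terms of the form $g\,q_1q_2$ with $g\in\mathcal G_t$. The polynomials $q_1$ and $q_2$ have degree at most $L$ and do not depend on $(i,d)$. By dividing the factors as evenly as possible, they can be chosen so that
$$\mathcal L(q_1^2)\le\eta^{2L},\qquad\mathcal L(q_2^2)\le\mathcal L(\nu^{L-1})\le\eta^{2L-2}.$$
By A1, A3 and $\mathcal E$, the symmetric bilinear form $\beta(q,q')=\langle g\,qq'(\xi_t-r_t)\rangle$ satisfies $|\beta(q,q)|\le2\zeta\mathcal L(q^2)$. Polarization gives
$$|\beta(q_1,\eta q_2)|\le\zeta\{\mathcal L(q_1^2)+\eta^2\mathcal L(q_2^2)\}\le2\zeta\eta^{2L}.$$
Thus $|T_0|\le2D^{2L}\zeta\eta^{2L-1}$.

*Step 4: the propagated error.* Write each summand of $T_1+T_2$ as
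$$(\nu^{L-k-1}\omega_t)\cdot\nu\cdot(A_te_t\delta_u).$$
The first factor is a sum of squares. By A2, the Cauchy–Schwarz inequality therefore applies to the other two factors, jointly over $i,d,t,u$.

In $T_1$ there are at most $2s^2$ pairs in each block, and $\sigma_{k-1}-\omega_t$ is a sum of squares. By (5) and (6),
$$|T_1|\le(2s^2\mu_{k-1})^{1/2}\big(2\mu_{k+1}+2Up^k\lambda^2\eta^{2L-2}\big)^{1/2}
\le2s(\mu_{k-1}\mu_{k+1})^{1/2}+2s\sqrt U\,p^k\lambda\eta^{2L-1}.$$
In $T_2$ there are at most $U^2$ pairs, each with $e_t^2\preceq4\lambda^2$ and $\delta_u^2\preceq2p\nu+2\lambda^2$. Since $\lambda\le\eta$,
$$|T_2|\le(U^2p^{k-1}\eta^{2L})^{1/2}(16U^2p^k\lambda^2\eta^{2L-2})^{1/2}\le4U^2p^k\lambda\eta^{2L-1}.$$

*Step 5: the recursion.* Put $x_k=\mu_k/\eta^{2L}$ and $\varepsilon=8D^{2L}\zeta/\eta$. Using $s\le U$, $U\lambda\le\zeta$ and (7), we have shown that
$$x_0=1,\qquad x_1\ge y,\qquad x_k\le2s(x_{k-1}x_{k+1})^{1/2}+\varepsilon\ \ (1\le k<L),\qquad x_L\le\varepsilon.$$
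Whenever $x_k\ge2\varepsilon$, the third relation gives $x_{k+1}/x_k\ge(4s)^{-2}x_k/x_{k-1}$.

Suppose that $y^L(4s)^{-L^2}\ge2\varepsilon$. Induction then gives $x_k\ge y^k(4s)^{-k(k-1)}\ge2\varepsilon$ for all $k\le L$, contradicting $x_L\le\varepsilon$. Hence $y^L<2\varepsilon(4s)^{L^2}=K\zeta/\eta$. ∎

### A.3 Proofs of Theorems 1 and 2

We use the inequality $\mathcal L(f)^2\le\mathcal L(f^2)$ for affine $f$, which follows from A1 and A2.

*Theorem 1.* Work on $\mathcal E$. Every feasible point satisfies $\|\mathcal L(\psi)-\psi_0\|^2\le\mathcal L(\nu)\le\eta^2$, so we may assume $\eta>0$. The polynomial $\sum_t\mathbb P_ne_t^2-\hat\phi\nu$ is a sum of squares, and $\hat\phi\le1$. Hence $y\ge\hat\phi$, and Lemma 1 gives the result. ∎

*Theorem 2.* Now $\eta=2B$ and $\|\hat\psi-\psi_0\|\le2B$. Let $\hat e_t$ be $e_t$ evaluated at $\hat\psi$. The sample size ensures $K\zeta<1$, so Lemma 1 gives
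$$\sum_t\mathbb P_n\hat e_t^2\le4B^2(K\zeta)^{1/L}.$$
With probability at least $1-\alpha$, all entries of the matrices $(\mathbb P_n-E)S_tS_t^T$ are at most $\zeta$ in absolute value. For a new patient, therefore,
$$v:=\sum_tE\hat e_t^2\le4B^2(K\zeta)^{1/L}+4B^2p\zeta\le8B^2(K\zeta)^{1/L}.$$

Let $\theta=\epsilon/(4s)$, and let $t^*$ be the first stage with $|\hat e_t|>\theta$. Before $t^*$, the regime $\hat\pi$ departs from randomization only when $\tau_t\ne0$, and it then chooses correctly. When it randomizes, $|\tau_t|\le2\theta$. These stages contribute at most $2s\theta$ to (3).

On $\{t^*=t\}$, the likelihood ratio of $H_t$ under $\hat\pi$ relative to the trial is at most $2^s$. Thus
$$P_{\hat\pi}(t^*\le U)\le2^s\sum_tP(|\hat e_t|>\theta)\le2^sv/\theta^2.$$
The conditional regret from any history is at most 2. The total regret is therefore at most $\epsilon/2+2^{s+1}v/\theta^2$. This is at most $\epsilon$ if $K\zeta\le\{\epsilon^3/(C_sB^2)\}^L$, which follows from (4) and the assumed sample size. ∎

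### A.4 Proof of Theorem 3

*Upper bounds.* For any $\psi$, let $d_t^\psi=\operatorname{sgn}(\psi_t^TS_t)$, with $\operatorname{sgn}0=0$, until $s$ nonzero values have occurred. Afterwards let $d_t^\psi=0$. The regime that follows $d^\psi$ and randomizes at its zeros has likelihood ratio
$$w_\psi=\prod_t(1+A_td_t^\psi).$$
We have $Ew_\psi=1$ and $0\le w_\psi\le2^s$. By (3) and B2, $\psi_0$ gives an optimal regime.

By Sauer's lemma, the weights take at most $N=(2n+1)^{pU}$ configurations on the sample. For $|f|\le1$ let $Z(f)=\sup_\psi|(\mathbb P_n-E)w_\psi f|$, and put $b^2=2^{s+3}\log(2N)/n$. Note that $\mathbb P_nw_\psi^2\le2^s\{1+Z(1)\}$. Symmetrization and the maximal inequality for Rademacher sums then give
$$EZ(f)\le b\{1+EZ(1)\}^{1/2}.$$
We may assume $b\le1$. Taking $f=1$ gives $EZ(1)\le2b$, and hence $EZ(f)\le2b$ for every $f$. A maximizer of $\mathbb P_nw_\psi R$ thus has expected regret at most $4b$.

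An entry of $E(S_tS_t^T)\psi_{t0}$ equals $E(WV_{t+1})$, where $W$ is $A_t$ times an entry of $S_t$. For the positive and negative parts of $W$,
$$E(W^\pm V_{t+1})=\max\{E(W^\pm w_\psi R):\psi_1=\dots=\psi_t=0\}.$$
Replacing $E$ by $\mathbb P_n$ in both maxima gives expected error at most $4b$.

*Lower bound.* Give each patient a baseline type $(u,j)$, uniform on $\{s,\dots,U\}\times\{1,\dots,p\}$. There are $m=p(U-s+1)$ types, and no further covariates are observed. For signs $v_{uj}$ and $0<\gamma\le1/2$, let $R\in\{-1,1\}$ have conditional mean
$$\gamma\,v_{uj}A_u\,1\{A_1=\dots=A_{s-1}=1\}.$$
For $t<s$ we have $\tau_t=(\gamma/2)1\{A_1=\dots=A_{t-1}=1\}$. For $t\ge s$ we have $\tau_t=\gamma v_{tj}1\{u=t,\,A_1=\dots=A_{s-1}=1\}$. Hence B1 and B2 hold with indicator features.

The optimal value is $\gamma$. Any regime has value $(\gamma/m)\sum v_{uj}c_{uj}$, where $c_{uj}\in[-1,1]$ depends only on the regime.

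Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $6n\gamma^2/(2^sm)$. Take $\gamma^2=\min\{1/4,\,2^sm/(12n)\}$. By Pinsker's inequality, the total variation distance is then at most $1/2$. Under independent uniform signs, any estimated regime has $E(v_{uj}c_{uj})\le1/2$. Its Bayes regret is therefore at least $\gamma/2$. ∎

### A.5 Proof of Theorem 4

We use the general strategy of matching low-order moments and hiding the relevant variables (Diakonikolas et al., 2017). The task here is to match moments while keeping the optimal effects exactly linear and sparse. We begin with a lemma that removes a rare event without changing low-order moments.

**Lemma 2.** *Consider $m$ independent two-valued variables, each value having probability at least $\pi$. Let $\mathcal V$ be the span of the functions of at most $k$ of them. Let $\Omega$ be an event with $\beta=(1+m/\pi)^kP(\Omega)\le1/4$. For every function $f$ there is a function $\tilde f$ such that $\tilde f=0$ on $\Omega$, $|\tilde f-f|\le\frac43\beta\|f\|_\infty$ off $\Omega$, and $\tilde f-f$ is orthogonal to $\mathcal V$.*

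*Proof.* Expanding in products of standardized variables gives $\|v\|_\infty^2\le(1+m/\pi)^kEv^2$ for $v\in\mathcal V$. Hence $E(1_{\Omega^c}v^2)\ge\frac34Ev^2$. There is therefore $u\in\mathcal V$ with $E(1_{\Omega^c}uv)=E(1_\Omega fv)$ for all $v\in\mathcal V$. Taking $v=u$ gives $\frac34Eu^2\le P(\Omega)\|f\|_\infty\|u\|_\infty$, so $\|u\|_\infty\le\frac43\beta\|f\|_\infty$. Put $\tilde f=1_{\Omega^c}(f+u)$. ∎

*Step 1: ingredients.* The notation below is local to this proof. Let $\ell=9a+3$, and let $k$ be the largest even integer with $3\ell(\ell+1)k^9\le s$. Since $s\ge C$, we may assume that $k$ is large in terms of $\ell$. Put
$$T=k^8,\qquad G=k^{\ell-1},\qquad m=3\ell(\ell+1)k.$$
The trial has $G$ blocks of $T$ stages each.

The *key variables* are bits $h_{2-\ell},\dots,h_G\in\{0,1\}$, the entries of $b_1,\dots,b_G\in\{-1,1\}^k$, and one sign $x_t$ for each stage. The variables $h_{\le j}$ and $b_j$ are available at the start of block $j$, and $x_t$ arrives just before $A_t$. Under the reference law $P_0$ all variables, including $R$, are independent. The signs are uniform, and $P_0(h_j=1)=1/k$.

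Let $\gamma_j=h_{j-\ell+1}\cdots h_j$. Let $Z_j$ and $\chi_j$ be the sum and the product of the entries of $b_j$. Let $Y_j$ be the sum of $A_tx_t$ over block $j$. We need four facts.

(i) The number $\kappa=E_0(|Z_j|\chi_j)$ satisfies $|\kappa|\ge1/k$. Indeed, averaging over two of the signs produces $(|z+2|-2|z|+|z-2|)/4$, where $z$ is the sum of the others. For even $z$ this equals $1\{z=0\}$. Thus $|\kappa|=\binom{k-2}{k/2-1}2^{2-k}\ge1/k$.

(ii) Apply Lemma 2 to the sum of $T$ uniform signs, with $\Omega$ the event that it exceeds $k^5/4$ in absolute value. Here $P(\Omega)\le2e^{-k^2/32}$, so $T\beta\to0$ as $k\to\infty$. We obtain a function $F_j$ of the products $A_tx_t$ in block $j$ such that $|F_j|\le k^5/2$, and $Y_j-F_j$ is orthogonal to every function of at most $k$ of these products. In particular, $E_0F_j=0$.

(iii) Let $\Omega=\{\sum_j\gamma_j>m\}$. On $\Omega$, some residue class modulo $\ell$ contains $m/\ell$ indices with $\gamma_j=1$. Within a residue class the $\gamma_j$ are independent, so
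$$P_0(\Omega)\le(Gk^{-\ell})^{m/\ell}=k^{-3k(\ell+1)}.$$
Apply Lemma 2 to $h$ and $f=1$, with $2k$ in place of $k$. This is allowed because $\{1+(G+\ell)k\}^{2k}\le k^{2k(\ell+1)}$. We obtain a density $\Lambda(h)$ that vanishes on $\Omega$, lies in $[2/3,4/3]$ elsewhere, and preserves the joint law of any $2k$ bits.

(iv) For $j<G$, let $\pi_j$ be the probability under $\Lambda$ that $h_{j+1}=1$ given $h_{\le j}$. Let $W_j$ be the event that $h_{j+1}=0$ and $\gamma_i=0$ for all $i>j$. It depends only on $h_{>j}$, and $P_0(W_j)\ge1-2/k\ge1/2$. On $\{\Lambda>0\}$ define
$$\Phi_j=\gamma_j(1-k\pi_j)\,\frac{E_0(\Lambda\mid h_{\le j})}{\Lambda}\,\frac{1_{W_j}}{P_0(W_j)},$$
and put $\Phi_j=0$ elsewhere. Then $|\Phi_j|\le4k$.

If $E_0(\Lambda\mid h_{\le j})>0$, then $\Lambda>0$ on $W_j$. Consequently, under $\Lambda$,
$$E(\Phi_j\mid h_{\le j})=\gamma_j(1-k\pi_j). \tag{8}$$
For a monomial $v=v_1(h_{\le j})v_2(h_{>j})$ in at most $k$ bits, (iii) also gives
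$$E_0(\Lambda\Phi_jv)=E_0\{\Lambda\gamma_j(1-kh_{j+1})v_1\}\,E_0(v_2\mid W_j)=0. \tag{9}$$

*Step 2: the alternative law.* Draw $h$ with density $\Lambda$. Keep $b_1$, the $x_t$ and the $A_t$ uniform. Given $h$ and the past, draw $b_{j+1}$ with density $1+\theta_j\chi_{j+1}$, where
$$\theta_j=\frac{2k\gamma_jZ_jF_j}{T\kappa}.$$
By (i) and (ii), $|\theta_j|\le1$.

Put $\epsilon_j=2^{-j-1}k^{-9}$. Let $R\in\{-1,1\}$ have conditional mean $\bar R+\epsilon_G\gamma_GZ_GY_G$, where
$$\bar R=\sum_{j<G}\epsilon_jZ_j\{\gamma_j(Y_j-F_j)+\Phi_jF_j\}.$$
The term from block $j$ is at most $2k^9\epsilon_j=2^{-j}$ in absolute value, so this is a valid mean.

*Step 3: the optimal effects.* We claim that
$$\tau_t=\epsilon_j\gamma_jZ_jx_t\qquad\text{for }t\text{ in block }j. \tag{10}$$
It suffices to verify (2). Condition on the history at the end of block $j<G$. The conditional law of $h_{>j}$ then depends only on $h_{\le j}$. We compute the conditional mean of $R+\sum_{u>t}|\tau_u|$, ignoring quantities known at the start of block $j$.

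* The reward terms of earlier blocks, and the $|\tau_u|$ within block $j$, give only ignored quantities.
* The reward terms of later blocks have mean zero, because $Y_i$ and $F_i$ are centred given $h$ and the start of block $i$.
* For the same reason, $\theta_i$ is centred for $i>j$. Hence the $|\tau_u|$ in blocks after $j+1$ give only ignored quantities.
* By (8), the reward term of block $j$ gives $\epsilon_j\gamma_jZ_j(Y_j-k\pi_jF_j)$.
* The $|\tau_u|$ in block $j+1$ give $T\epsilon_{j+1}E(\gamma_{j+1}\mid h_{\le j})(E_0|Z_{j+1}|+\kappa\theta_j)$. Since $\gamma_j\gamma_{j+1}=\gamma_jh_{j+1}$, the part containing $\theta_j$ is $\epsilon_j\gamma_jZ_jk\pi_jF_j$.

The total is $\epsilon_j\gamma_jZ_jY_j$. For $j=G$ the same expression is immediate. Multiplying by $A_t$ and conditioning on $H_t$ proves (10). By (iii), at most $mT\le s$ effects are nonzero on any trajectory.

*Step 4: low-order moments.* Let $\Pi=\prod_{j<G}(1+\theta_j\chi_{j+1})$ and
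$$\Gamma=\Lambda\Pi(1+R\bar R)-1.$$
The density of the alternative with respect to $P_0$ differs from $1+\Gamma$ by at most $2^{-G}$ in $L^1(P_0)$. Where $\Lambda>0$, at most $m$ of the $\theta_j$ are nonzero, so $|\Gamma|\le2^{m+2}$.

Fix the treatments and $R$, and let $v$ be a monomial in at most $k-2$ key variables. In both $E_0(\Lambda\Pi v)$ and $E_0(\Lambda\Pi\bar Rv)$, the factors of $\Pi$ can be deleted one at a time, from last to first. Indeed, once the later factors are gone, the rest of the integrand has degree at most $k-1$ in $b_{j+1}$ and is therefore orthogonal to $\chi_{j+1}$.

By (iii), the first expectation is then $E_0v$. By (ii) and (9), the second is zero. Thus, for fixed treatments and reward, $\Gamma$ is orthogonal to every function of at most $k-2$ key variables.

*Step 5: hiding the key variables.* Let $N=\lfloor(p/k)^{1/(\ell+2)}\rfloor$. Replace each key variable $w$ by an observed vector $X_w$ of length $N$. Its entry at an unknown position $z_w$ is $w$. Its other entries are independent draws from the $P_0$-law of $w$. This does not affect (10). Call the resulting law $P_z$, and extend $P_0$ by making all entries independent. The family in the theorem consists of $P_0$ and all the $P_z$.

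For $t$ in block $j$, let $S_t$ be the tensor product of the $\ell$ vectors containing the factors of $\gamma_j$, the concatenation of the $k$ vectors containing $b_j$, and the vector containing $x_t$. Its dimension is $kN^{\ell+2}\le p$.

By (10), B1 holds under $P_z$, with $k$ entries of $\psi_{t0}$ equal to $\epsilon_j$ and the others zero. Hence $\|\psi_0\|\le1$ and $\|\psi_{10}\|\ge k^{-9}/4>2/s$. Under $P_0$ we have $\psi_0=0$.

Each entry of $S_tS_t^T$ involves at most $\ell+3\le k-2$ key variables. By Step 4, its mean is the same under $P_z$ as under $P_0$. Under $P_0$, the matrix $ES_tS_t^T$ is a Kronecker product of identity matrices and $\ell$ matrices bounded below by $k^{-1}(1-k^{-1})I$. Therefore $\phi\ge(2k)^{-\ell}$.

*Step 6: queries.* For a set $I$ of key variables, let $\varphi_{I,z}$ be the product over $w\in I$ of the standardized entries $X_{w,z_w}$. These functions are orthonormal under $P_0$ as $I$ and $(z_w)_{w\in I}$ vary. By Step 4, the version $\Gamma_z$ of $\Gamma$ is a combination of those with $|I|\ge k-1$. Its coefficients depend on the treatments and the reward.

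Let $|f|\le1$, and let $f_{I,z}$ be the corresponding coefficients of $f$. By the Cauchy–Schwarz inequality,
$$\{E_0(f\Gamma_z)\}^2\le4^{m+2}\sum_{|I|\ge k-1}E_0f_{I,z}^2.$$
Average over uniform $z$. Each choice of $(z_w)_{w\in I}$ has probability $N^{-|I|}$, so Bessel's inequality bounds the average by $4^{m+2}N^{1-k}$.

Let $M\le N^{k/5}$. Since $\log_2(2M)\le1+ks^a\le G$, we have $2^{-G}\le1/(2M)$. Fix the internal randomness of the procedure, and answer each query $f$ by $E_0f$. By Markov's inequality and a union bound, these answers are all admissible under $P_z$, except for a fraction of $z$ that is at most
$$4^{m+3}M^3N^{1-k}\le4^{m+3}N^{1-2k/5}\le1/10.$$
The last step holds because $m/k$ is constant and $N$ is large.

One output cannot be within $1/s$ of $\psi_{10}$ under both $P_0$ and $P_z$. The failure probability under $P_0$ and the average failure probability under $P_z$ therefore sum to at least $9/10$, so one of them exceeds $1/3$. Finally, $k$ is of order $s^{1/9}$ and $k\le p^{1/9}$, which gives $N^{k/5}\ge p^{cs^{1/9}}$. ∎
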